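# Elementary Proofs of the Limit Theorems for Kernel Estimators of Spectral Risk Measures

Claude

*Autonomous unpublished manuscript*

Biswas and Sen introduced kernel estimators of spectral risk measures and stated a strong law and a central limit theorem for the associated $L$-statistics. We give proofs which, for independent observations, need only Bernstein's inequality, the classical limit theorems for sums and elementary integration theory. The strong law is proved under the original hypotheses. The central limit theorem is false as printed. We prove it under an additional tail condition, whose exponent cannot be lowered for nonnegative kernels. The method also applies to ergodic and mixing observations.

## 1. Introduction

A spectral risk measure (SRM), in the sense of Acerbi [2002], turns a loss distribution into a capital requirement by averaging its quantiles. Expected shortfall is the best known example.

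**Definition 1** Let $\phi$ be a nondecreasing probability density on $(0,1)$. The SRM of a loss $X$ with distribution function (df) $F_X$ is
$$M_\phi=\int_0^1\phi(u)F_X^{-1}(u)\,du .$$

Replacing $F_X$ by the empirical df gives an $L$-statistic. Shorack [1972] proved asymptotic normality of such statistics with unbounded scores, and Wellner [1977] proved a strong law. Van Zwet [1980] obtained a strong law from integrability alone. Aaronson et al. [1996] and Gilat and Helmers [1997] treated ergodic data, and Tsukahara [2014] studied risk measures of stationary sequences. Kaji [2019] worked with empirical processes as integrable functions. Mansurov et al. [2026] avoided weighted empirical processes for a particular score, by cutting the integral at a vanishing level and using the exact variance of the empirical df.

Biswas and Sen [2019], cited below as BS, use instead the kernel df estimator and the transformed estimator of Swanepoel and Van Graan [2005]. Their main results are a strong law (BS Theorems 3.1 and 3.3) and asymptotic normality (BS Theorem 4.3). Their route passes through weighted Glivenko–Cantelli theorems, nearly linear bounds, the arguments of Wellner and Shorack, and a uniform central limit theorem modelled on Giné and Nickl [2008]. We know of no other proof for these statistics.

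Our proofs need no weighted Glivenko–Cantelli theorem and no weak convergence of processes. The strong law follows from uniform integrability, in the manner of van Zwet. For normality, the main observation is that the transformed data lie close to the grid $i/n$, so the transformed estimator can be compared directly with the empirical df. We then apply dominated convergence to Shorack's integral representation, taking expectations as Mansurov et al. do.

BS Theorem 4.3 cannot be proved as printed, because it has counterexamples (Proposition 4.2). We add a tail condition, Assumption (C), and for kernels that change sign we also require an integrable bound on the scores. The supplementary results on dependent data and general loss distributions have further hypotheses, which are stated with them.

Section 2 defines the estimators. Sections 3 and 4 treat consistency and asymptotic normality, and Section 5 concludes. The proofs are in the Appendix. The two main theorems need only Appendices A and B, Lemma C.1 and their own proofs.

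## 2. The Estimators

Let $K(x)=\int_{-\infty}^xk$. For observations $X_1,\dots,X_n$ put
$$F_{n,b}(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{b}\Big),\qquad 
\widetilde F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{F_{n,b}(x)-F_{n,b}(X_i)}{b}\Big).$$
Both stages use the same bandwidth, as in equations (5) and (10) of BS.

*Assumption 1:* $k$ is bounded, $\int k=1$, $\int zk=0$ and $\int z^2|k|<\infty$. Also $k\ge0$, unless a signed kernel is expressly allowed.

*Assumption 2:* $b=b_n$ is nonrandom, $b\to0$ and $nb\to\infty$.

The estimators of $M_\phi$, with the sign convention of Definition 1, are
$$\widehat M^b_\phi=\int\phi\,F_{n,b}^{-1}\,du,\qquad \widetilde M_\phi=\int\phi\,\widetilde F_n^{-1}\,du .$$
We integrate over the levels at which the quantile is finite. Some convention is needed: with a Gaussian kernel $\sup\widetilde F_n<1$, so $\widetilde F_n^{-1}(u)=\infty$ for $u$ near 1.

## 3. Consistency

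The theorems of BS are formulated for uniform observations $\xi_1,\xi_2,\dots$ on $(0,1)$. Write $F$ for their df, $\Gamma_n$ for the empirical df and $\xi_{n1}\le\dots\le\xi_{nn}$ for the order statistics. Except in Theorem 3.3 and Corollary 4.4, the estimators are computed from the $\xi_i$.

Let $g$ be left continuous and locally of bounded variation on $(0,1)$. Smoothed quantiles can leave $(0,1)$, and there we put $g=0$. Let $J_n$ equal a constant $c_{ni}$ on $((i-1)/n,i/n]$, and let $J$ be measurable. Define
$$L_n(G)=\int_0^1J_n(u)\,g(G^{-1}(u))\,du,\qquad \mu_n=\int_0^1J_ng\,du,\qquad\mu=\int_0^1Jg\,du,$$
$$T_n^0=L_n(\Gamma_n)=\frac1n\sum_{i=1}^nc_{ni}g(\xi_{ni}),\qquad T_n=L_n(F_{n,b}),\qquad W_n=L_n(\widetilde F_n).$$
BS write $T_n$ for both $T_n^0$ and $T_n$. The two differ, so we treat both. For $k\ge0$ our convention gives $W_n=\int_0^1g\,J_n(\widetilde F_n)\,d\widetilde F_n$, which is the expression used in the proof of BS Theorem 4.3.

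For positive constants $M,b_1,b_2,\delta$ let
$$B(t)=Mt^{-b_1}(1-t)^{-b_2},\qquad D(t)=Mt^{b_1-1+\delta}(1-t)^{b_2-1+\delta}.$$

*Assumption (A):* $|g|\le D$, $|J_n|\le B$, $|J|\le B$ and $\int B(t)[t(1-t)]^{1-\delta/2}\,d|g|(t)<\infty$.

*Assumption (B):* For $d|g|$-almost every $t$, $J$ is continuous at $t$ and $J_n\to J$ uniformly near $t$.

As in the proof of BS Theorem 3.3, we take (B) to include $J_ng\to Jg$ Lebesgue almost everywhere. Otherwise $g=J=1$, $J_n=0$ would be allowed. This is used only to pass from $\mu_n$ to $\mu$.

### 3.1. *Independent Observations*

**Theorem 3.1** *Let the $\xi_i$ be independent. Under Assumptions 1, 2 and (A), $T_n-\mu_n\to0$ and $T_n^0-\mu_n\to0$ almost surely. If (B) also holds, both statistics converge almost surely to the finite limit $\mu$.*

**Proof:** See Appendix C.

This is the full statement of BS Theorems 3.1 and 3.3, for all $b_1,b_2>0$. The integral condition in (A) is not used.

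### 3.2. *Dependent Case*

**Theorem 3.2** *Theorem 3.1 holds for stationary ergodic $(\xi_i)$ if $b_1,b_2<1$ and, in the case of $T_n$, $|z|k(z)$ is bounded.*

**Proof:** See Appendix C.

*Remark* 1 BS Theorem 3.4 omits the restriction on $b_1,b_2$, but it cannot be dropped. Let $\ell(t)=\lceil e^{1/t^2}\rceil$. Draw independent values with density proportional to $1/\ell$ on $(0,1)$, and repeat each value $t$ exactly $\ell(t)$ times. The stationary version of this regenerative sequence is ergodic with uniform marginals. By Borel–Cantelli, $\xi_{n1}\ge(3\log n)^{-1/2}$ for all large $n$. For $g(t)=t(1-t)$ and $c_{ni}=n/i$, (A) holds with $b_1=b_2=\delta=1$. Yet for large $n$, $T_n^0\ge\frac14\xi_{n1}\sum_{i\le n/2}1/i\to\infty$.

Smoothing does not commute with the quantile transformation, so general losses need a separate argument. For this we use a condition met by the Gaussian kernel and by bounded densities of compact support.

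*Assumption 3:* $k\ge0$ has moments of all orders and $|z|k(z)$ is bounded.

**Theorem 3.3** *Let $(X_i)$ be stationary and ergodic with continuous df $F_X$. Suppose Assumptions 1–3 hold, and $|F_X^{-1}|\le D$, $\phi\le B$ with $b_1,b_2<1$. Then $\widehat M_\phi^b$ and $\widetilde M_\phi$ converge almost surely to $M_\phi$.*

**Proof:** See Appendix C.

## 4. Asymptotic Normality

BS take $b\asymp n^{-1/(4t_1+1)}$ with $t_1>0$, and a kernel of order $r>2t_1+1/2$. Put $\rho=2t_1+1/2$. Of these hypotheses we need only
$$\rho>\tfrac12,\qquad b^\rho\asymp n^{-1/2},\qquad \int|z|^r|k(z)|\,dz<\infty\ \text{ for some } r>\rho. \tag{1}$$
The additional tail condition is the following.

*Assumption (C):* $\delta>\rho$ and $\int B(t)[t(1-t)]^{1-\rho}\,d|g|(t)<\infty$.

If $g$ is monotone, for example a quantile function, then (C) reduces under (A) to $\delta>\rho$. Indeed, the dyadic intervals at distance $2^{-j}$ from the endpoints contribute $O(2^{-j(\delta-\rho)})$ to the integral.

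### 4.1. *Independent Observations*

**Theorem 4.1** *Let the $\xi_i$ be independent, and let (1) and Assumptions 1, (A), (B) and (C) hold. The kernel may be signed if $b_1,b_2<1$. Then*
$$\sqrt n\,(W_n-\mu_n)\xrightarrow{d}N(0,\sigma^2),\qquad
\sigma^2=\int_0^1\!\!\int_0^1(x\wedge t-xt)J(x)J(t)\,dg(x)\,dg(t)<\infty .$$

**Proof:** See Appendix C.

BS Theorem 4.3 asserts this without (C). Both its variance claim and its limit law can then fail.

**Proposition 4.2** *Let $k$ be the Epanechnikov kernel, $1/2<\rho<2$ and $b^\rho\asymp n^{-1/2}$.*

*(i) Assumptions (A) and (B) can hold with $\sigma^2=\infty$.*

*(ii) They can hold with $\sigma^2<\infty$, and with (C) true for every exponent smaller than $\rho$, while $\sqrt n(W_n-\mu_n)$ does not converge to $N(0,\sigma^2)$.*

**Proof:** See Appendix C.

A nonnegative kernel has order at most 2, so this covers every $\rho$ for which BS allow such a kernel.

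### 4.2. *Dependent Case*

**Theorem 4.3** *Theorem 4.1 holds for stationary $\varphi$-mixing $(\xi_i)$ with $\sum_j\varphi(j)^{1/2}<\infty$, with $x\wedge t-xt$ replaced by $\sum_{j\in\mathbb Z}\operatorname{Cov}(1\{\xi_0\le x\},1\{\xi_j\le t\})$.*

**Proof:** See Appendix C.

**Corollary 4.4** *Let $(X_i)$ be i.i.d., or mixing as in Theorem 4.3, with a bounded density. Let (1) and Assumptions 1 and 3 hold. Suppose $g=F_X^{-1}$ and $J_n=J=\phi$ satisfy (A) and (B) with $\rho<\delta<1-\max(b_1,b_2)$. Then $\sqrt n(\widetilde M_\phi-M_\phi)$ and $\sqrt n(\widehat M^b_\phi-M_\phi)$ converge in law to $N(0,\sigma^2)$, with the corresponding variance above.*

**Proof:** See Appendix C.

## 5. Conclusion

The strong law for kernel $L$-statistics is a consequence of uniform integrability. Asymptotic normality reduces to the ordinary central limit theorem once the quantile levels within $O(b)$ of the endpoints are set aside. These levels can contribute an error of order $b^\delta$. This is why the bandwidth and the tails must be linked by a condition such as (C).

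## References

Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B., Strong laws for L- and U-statistics. *Trans. Amer. Math. Soc.*, 1996, **348**, 2845–2866.

Acerbi, C., Spectral measures of risk: a coherent representation of subjective risk aversion. *J. Banking Finance*, 2002, **26**, 1505–1518.

Billingsley, P., *Convergence of Probability Measures*, 1968, Wiley.

Biswas, S. and Sen, R., Kernel based estimation of spectral risk measures. arXiv:1903.03304, 2019. Numbering refers to the revised version, which includes $\widetilde F_n$.

Fernholz, L.T., Almost sure convergence of smoothed empirical distribution functions. *Scand. J. Statist.*, 1991, **18**, 255–262.

Gilat, D. and Helmers, R., On strong laws for generalized L-statistics with dependent data. *Comment. Math. Univ. Carolin.*, 1997, **38**, 187–192.

Giné, E. and Nickl, R., Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields*, 2008, **141**, 333–387.

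Kaji, T., Asymptotic theory of L-statistics and integrable empirical processes. arXiv:1910.07572, 2019.

Mansurov, D.R., Bozorov, S.B. and Oltiyev, A.B., Closed-form estimation of the exponential scale under two-sided informative random censorship. arXiv:2609.12601, 2026.

Shao, Q.-M., Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.*, 1995, **23**, 948–965.

Shorack, G.R., Functions of order statistics. *Ann. Math. Statist.*, 1972, **43**, 412–427.

Stute, W., The oscillation behavior of empirical processes. *Ann. Probab.*, 1982, **10**, 86–107.

Swanepoel, J.W.H. and Van Graan, F.C., A new kernel distribution function estimator based on a non-parametric transformation of the data. *Scand. J. Statist.*, 2005, **32**, 551–562.

Tsukahara, H., Estimation of distortion risk measures. *J. Financial Econometrics*, 2014, **12**, 213–235.

van Zwet, W.R., A strong law for linear functions of order statistics. *Ann. Probab.*, 1980, **8**, 986–990.

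Wellner, J.A., A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics. *Ann. Statist.*, 1977, **5**, 473–480.

## Appendix A: Definitions and Notation

"Eventually" means almost surely for all large $n$, and inequalities between random quantities are meant in this sense. Constants $C$ are nonrandom, do not depend on $n$, and may change from line to line.

We write $\|\cdot\|$ for the supremum norm, $G^{-1}(u)=\inf\{t:G(t)\ge u\}$, and $G(I)$ for the mass that a df $G$ gives to an interval $I$. The measure $dg$ gives mass $g(y)-g(x)$ to $[x,y)$, and $d|g|$ is its total variation. Put
$$d(t)=\max\{0,\min(t,1-t)\},\qquad \alpha_n=\sqrt n(\Gamma_n-F),\qquad k_b(x)=b^{-1}k(x/b).$$

Abbreviate $F_{n,b}$ to $P$. Let $H_n$ be the empirical df of the transformed points $V_i=P(\xi_{ni})$. With $(G*k_b)(t)=\int G(t-bz)k(z)\,dz$, the definitions read
$$P=\Gamma_n*k_b,\qquad \widetilde F_n=S\circ P,\quad\text{where } S=H_n*k_b .$$

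If $k\ge0$, then $0<K(0)<1$ because $k$ has mean zero. By monotonicity of $K$ and $P$, each $G\in\{\Gamma_n,P,\widetilde F_n\}$ then satisfies
$$G\ge K(0)\,\Gamma_n,\qquad 1-G\ge(1-K(0))(1-\Gamma_n). \tag{A1}$$

The mixing coefficient $\varphi(j)$ is the supremum of $|\mathbb P(E'\mid E)-\mathbb P(E')|$ over $E\in\sigma(\xi_i:i\le0)$ of positive probability and $E'\in\sigma(\xi_i:i\ge j)$.

## Appendix B: Comparison of $F_{n,b}$ and $\widetilde F_n$ with $\Gamma_n$

The first lemma is a crude form of the oscillation bounds of Stute [1982].

**Lemma B.1** *Let the $\xi_i$ be independent, fix $0<a<1$ and put $\lambda=n^{-a}$. Let $\mathcal F_n$ be a nonrandom family of $O(n^2)$ measurable functions with values in $[0,1]$. Eventually, for all $f\in\mathcal F_n$, with $m=Ef(\xi_1)$,*
$$\Big|\frac1n\sum_{i=1}^nf(\xi_i)-m\Big|\le\sqrt{\lambda m}+\lambda .$$
*In particular, eventually, for all intervals $I$,*
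$$|\Gamma_n(I)-F(I)|\le C\big(\sqrt{\lambda F(I)}+\lambda\big)\le\tfrac12F(I)+C\lambda. \tag{B1}$$

**Proof.** Bernstein's inequality bounds the probability of a deviation $x$ by $2\exp\{-nx^2/(2m+2x/3)\}$. For $x=\sqrt{\lambda m}+\lambda$ we have $x^2\ge\lambda(m+x)$, so the bound is at most $2e^{-n\lambda/2}$. Apply a union bound and Borel–Cantelli. For (B1), approximate $I\cap[0,1]$ from inside and outside by intervals with endpoints in $n^{-1}\mathbb Z$. ∎

Comparing $P$ with $\Gamma_n$ through their oscillations is standard; see Fernholz [1991]. The next lemma carries the comparison through the second smoothing. For $s\ge1$ put
$$e(t)=b^s\,(b+d(t))^{1-s}.$$
Since $d$ is 1-Lipschitz, for $b\le1/2$ we have
$$b^s\le e\le b,\qquad e(t-bz)\le(1+|z|)^{s-1}e(t). \tag{B2}$$
When $\rho<1$ the reader may take $s=1$, so that $e$ is the constant $b$.

**Lemma B.2** *Let $k$ be a possibly signed kernel satisfying Assumption 1. Suppose $b^\rho\asymp n^{-1/2}$, $1\le s<\rho+1/2$ and $\int|z|^s|k|<\infty$. Let $\widetilde F_n^*(t)=\sup_{x\le t}\widetilde F_n(x)$. Eventually each of*
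$$|P-\Gamma_n|,\qquad|H_n-F|,\qquad|\widetilde F_n-\Gamma_n|,\qquad|\widetilde F_n^*-\Gamma_n|$$
*is at most $Ce$ on $\mathbb R$.*

**Proof.** Use (B1) with $a=(2s-1)/(2\rho)<1$. Then $1/n$, $\lambda$ and $\sqrt{\lambda b}$ are all at most $Cb^s\le Ce$.

*First smoothing.* The quantity $F(t-bz)-F(t)+bz$ vanishes if $b|z|\le d(t)$, and its absolute value is always at most $2b|z|$. Since $\int zk=0$,
$$|F*k_b-F|(t)\le2b\int_{|z|>d(t)/b}|z||k(z)|\,dz\le Ce(t). \tag{B3}$$
By (B1), convolving $\Gamma_n-F$ with $k_b$ changes it by at most $C\int(\sqrt{\lambda b|z|}+\lambda)|k|\le Ce$. Hence $|P-\Gamma_n|\le Ce$. Together with (B1) this gives $|P-F|\le d/2+Cb$. So $b+d(P(t))\asymp b+d(t)$, and therefore $e(P(t))\asymp e(t)$.

*The transformed points.* The number $i/n$ lies between $\Gamma_n(\xi_{ni}-)$ and $\Gamma_n(\xi_{ni})$. As $P$ and $e$ are continuous,
$$|V_i-i/n|\le Ce(\xi_{ni})\le Ce(V_i)\le Cb .$$
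The indicators $1\{V_i\le v\}$ and $1\{i/n\le v\}$ differ only if $v$ lies between $V_i$ and $i/n$. By (B2) this forces $|i/n-v|\le Ce(v)$, which holds for at most $Cne(v)$ indices. Thus $|H_n-F|\le Ce$.

*Second smoothing.* Now (B2) and (B3) give $|S-F|\le Ce$. Therefore
$$|\widetilde F_n-\Gamma_n|\le|S\circ P-F\circ P|+|P-\Gamma_n|\le Ce .$$

*Running maximum.* This step is needed only for signed kernels. For $x\le t$ put $\Delta=F(t)-F(x)$. By the last bound and (B1), $\widetilde F_n(x)\le\Gamma_n(t)-\Delta/2+C_1e(x)$. If $\Delta\ge2C_1b$, this is at most $\Gamma_n(t)$. Otherwise $e(x)\le Ce(t)$, by (B2) and $e=e\circ F$. The lower bound follows from $\widetilde F_n^*\ge\widetilde F_n$. ∎

## Appendix C: Proofs

**Proof of Theorem 3.1.** Let $G_n$ be $\Gamma_n$ or $P$. Then $\|G_n-F\|\le\|\Gamma_n-F\|+Cb\to0$, so $G_n^{-1}(u)\to u$. Since $g$ has countably many discontinuities, $J_n\cdot(g\circ G_n^{-1}-g)\to0$ almost everywhere. Also $|J_ng|\le BD$, which is integrable. By Vitali's theorem it suffices to show that, almost surely, $J_n\cdot(g\circ G_n^{-1})$ is uniformly integrable on $(0,1)$ for large $n$.

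We treat $u\le1/2$; the other half is the same. Put
$$q=G_n^{-1}(u),\qquad\bar u=\max(u,1/n),\qquad p=b_1-1+\delta .$$
Eventually $q\le3/4$, and only $q>0$ contributes. Since $J_n$ is constant on $(0,1/n]$,
$$|J_n(u)g(q)|\le C\,\bar u^{-b_1}q^{p}. \tag{C1}$$

*Case $p\ge0$.* By (A1) and (B1), $G_n(t)\ge K(0)(t/2-Cn^{-a})$ on $[0,1]$. Hence $q\le C(u+n^{-a})\le C\bar u^a$, and
$$|J_n(u)g(q)|\le C\bar u^{\delta'-1},\qquad\delta'=\delta-(1-a)p. \tag{C2}$$
For $a$ near 1 we have $\delta'>0$, so $C(1+u^{\delta'-1})$ is an integrable majorant.

*Case $p<0$.* Replacing both $\bar u$ and $q$ in (C1) by $\min(u,q)$ gives
$$|J_n(u)g(q)|\le C(u^{\delta-1}+q^{\delta-1}). \tag{C3}$$
Fix $a\in(1-\delta,1)$. It suffices to bound $\int_{(0,1)}t^{-a}\,dG_n(t)$, for then $q^{\delta-1}1\{q>0\}$ is bounded in $L^{a/(1-\delta)}$. For $\Gamma_n$ this follows from the strong law of large numbers. For $P$ the integral equals $n^{-1}\sum f_n(\xi_i)$, where
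$$f_n(x)=\int_0^1t^{-a}k_b(t-x)\,dt .$$
We have $Ef_n(\xi_1)\le1/(1-a)$. Splitting the integral at $t=b$ gives $f_n\le Cb^{-a}\le Cn^a$. Lemma B.1, applied to $f_n/(Cn^a)$, shows that the average is eventually bounded.

Finally, under (B), $\mu_n\to\mu$ by dominated convergence. ∎

**Proof of Theorem 3.2.** Decreasing $\delta$ preserves $|g|\le D$, so we may assume $b_j+\delta<1$ for $j=1,2$. Only the case $p<0$ then occurs. The ergodic theorem gives $\|\Gamma_n-F\|\to0$ and bounds $n^{-1}\sum\xi_i^{-a}$. For $T_n$ it remains to show $f_n(x)\le Cx^{-a}$, which follows from
$$\int|x+bz|^{-a}k(z)\,dz\le C|x|^{-a}\qquad(x\ne0). \tag{C4}$$
The part with $|x+bz|\ge|x|/2$ obeys this bound trivially. On the rest, $|z|\ge|x|/(2b)$, so $k(z)\le Cb/|x|$, and integration gives (C4). ∎

**Proof of Theorem 3.3.** Again assume $b_j+\delta<1$. Now $P,V_i,H_n,S$ are computed from the $X_i$, whose empirical df is $\hat F_n$. Let $G_n$ be $P$ or $\widetilde F_n$.

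By the ergodic theorem and the uniform continuity of $F_X$, both $\|\hat F_n-F_X\|$ and $\eta_n=\|P-\hat F_n\|$ tend to 0. As in Lemma B.2, $|V_i-i/n|\le\eta_n$. Hence $\|S-F\|\le\eta_n+1/n+Cb$, and
$$\|G_n-\hat F_n\|\le2\eta_n+1/n+Cb. \tag{C5}$$
So $G_n^{-1}\to F_X^{-1}$ almost everywhere, and boundedly on compact subsets of $(0,1)$. It remains to prove that for each $\delta'<\delta$, eventually, for all $\epsilon\le1/4$,
$$\int_{d(u)<\epsilon}\phi\,|G_n^{-1}|\,du\le C\epsilon^{\delta'}, \tag{C6}$$
where infinite quantiles are omitted.

We treat the upper end; the lower end is the same. Let $\gamma=1-b_2-\delta$ and take $a<1$ near 1. Then $EX_+^{a/\gamma}<\infty$, so the ergodic theorem and Assumption 3 give $\int x_+^{a/\gamma}dP\le C$. By Markov's inequality, $x_+^{a/\gamma}\le C/(1-P(x))$. Also $1-V_i\ge(1-K(0))(n-i+1)/n$. Using (C4),
$$\int x_+^{a^2/\gamma}\,d\widetilde F_n\le C\int_0^1(1-v)^{-a}\,dS(v)\le\frac Cn\sum_{i=1}^n(1-V_i)^{-a}\le C .$$
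For either choice of $G_n$, Hölder's inequality now bounds the contribution of $(G_n^{-1})_+$ by $C\epsilon^{1-b_2-\gamma/a^2}$. This exponent tends to $\delta$ as $a\to1$. The negative part of $G_n^{-1}$ is bounded on $[1/2,1)$ and contributes at most $C\epsilon^{1-b_2}$. ∎

The next lemma handles all levels except the extreme ones. It does not use that $J_n$ is a step function.

**Lemma C.1** *Let the $\xi_i$ be independent, and assume (A), (B), (C) and $b^\rho\asymp n^{-1/2}$ with $\rho>1/2$. Let $G_n$ be nondecreasing and right continuous, with $|G_n-\Gamma_n|\le Ce$ eventually, for some $s\ge1$ with $s>\rho$. Put $\epsilon=Ab$, where $A$ is a sufficiently large constant. Then eventually $G_n^{-1}(\epsilon)$ and $1-G_n^{-1}(1-\epsilon)$ lie in $[\epsilon/2,2\epsilon]$, and*
$$\sqrt n\int_\epsilon^{1-\epsilon}J_n\cdot(g\circ G_n^{-1}-g)\,du=-\int J\alpha_n\,dg+o_p(1).$$

**Proof.** By (B1) with $\lambda\le b$,
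$$|G_n(t)-t|\le\theta_n(t):=C_0\big(\sqrt{b\,d(t)}+b\big),\qquad 0<t<1 .$$
Choose $A\ge2$ so that $\theta_n\le d/4$ wherever $d\ge\epsilon/2$. Elsewhere $\theta_n\le\epsilon/8$. This proves the first assertion.

Let $J_n^*=J_n1_{[\epsilon,1-\epsilon]}$. Let $\bar J_n(t)$ be the average of $J_n^*$ between $t$ and $G_n(t)$, or $J_n^*(t)$ if these coincide. For $u\in[\epsilon,1-\epsilon]$,
$$g(G_n^{-1}(u))-g(u)=\int\big(1\{u\le t\}-1\{u\le G_n(t)\}\big)\,dg(t).$$
By Fubini's theorem, the left side in the lemma equals $-\sqrt n\int\bar J_n\,(G_n-F)\,dg$.

The bounds on $\theta_n$ show that $\bar J_n=0$ where $d<\epsilon/2$, that $|\bar J_n|\le CB$, and that
$$|\bar J_n(t)-J(t)|\le\omega_n(t):=\sup_{|u-t|\le\theta_n(t)}|J_n^*(u)-J(t)|\le CB(t).$$
The function $\omega_n$ is nonrandom, and by (B) it tends to zero $d|g|$-almost everywhere. Since $\sqrt n\,e\le Cb^{s-\rho}d^{1-s}$, the remainder in the lemma is at most
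$$\int\omega_n|\alpha_n|\,d|g|+C\int_{d(t)\ge b}\Big(\frac b{d(t)}\Big)^{s-\rho}B(t)\,d(t)^{1-\rho}\,d|g|(t).$$
The second term tends to zero by (C) and dominated convergence. So does the expectation of the first, because $E|\alpha_n(t)|\le d(t)^{1/2}\le d(t)^{1-\rho}$. ∎

**Proof of Theorem 4.1.** Choose $s$ slightly larger than $\max(1,\rho)$, so that Lemma B.2 applies. Lemma C.1 then applies to $\widetilde F_n^*$, which has the same quantiles as $\widetilde F_n$ on $[\epsilon,1-\epsilon]$. Moreover
$$\int J\alpha_n\,dg=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad Y_i=\int J(t)\big(1\{\xi_i\le t\}-t\big)\,dg(t).$$
By Minkowski's inequality and (C), $(EY_1^2)^{1/2}\le\int B(t)\,d(t)^{1/2}\,d|g|(t)<\infty$. Fubini's theorem gives $EY_1=0$ and $EY_1^2=\sigma^2$. The classical central limit theorem yields the stated limit.

It remains to show that the levels with $d(u)<\epsilon$ contribute $o_p(n^{-1/2})$. Their contribution to $\mu_n$ is $O(b^\delta)$, which suffices as $\delta>\rho$. For $W_n$ we treat $u<\epsilon$; the other end is the same. There $q=\widetilde F_n^{-1}(u)\le2\epsilon$, only $q>0$ contributes, and (C1) holds.

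*Case $p\ge0$.* If $b_1<1$, then (C1) integrates to at most $C\epsilon^{1-b_1+p}=O(b^\delta)$. Otherwise $k\ge0$, so (A1) gives (C2) as before. For $a$ near 1 we have $\delta'>\rho$, and (C2) integrates to $O(b^{\delta'})$.

*Case $p<0$.* Let $m_n(t)$ be the Lebesgue measure of $\{u:0<\widetilde F_n^{-1}(u)\le t\}$. We claim that
$$m_n(t)\le O_p(1)\sqrt{bt}\qquad\text{uniformly in }0<t\le2\epsilon. \tag{C7}$$
Granting this, sum over the dyadic ranges of $q$. Since $\delta>1/2$, we find that (C3) integrates to $O_p(b^\delta)$, as required.

To prove (C7), note that $\widetilde F_n(q)=u$ by continuity. So $m_n(t)$ is at most the oscillation of $S$ on the interval $I=\{P(x):0\le x\le t\}$. Let $y$ be the length of $I$; we may assume $y>0$. By Lemma B.2 and (B1), $y\le C_1b$, and the $H_n$-mass of any interval is at most its length plus $Cb$. Splitting at $|z|=R\ge1$ gives
$$m_n(t)\le\int|k(z)|\,H_n(I-bz)\,dz\le\|k\|\,\frac yb\,H_n\big(I+[-Rb,Rb]\big)+\frac{Cb}{R^2}\le C\Big(Ry+\frac b{R^2}\Big).$$
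With $R=(C_1b/y)^{1/3}$ we get $m_n(t)\le Cb^{1/3}y^{2/3}$. Finally,
$$y\le\int_0^t|P'|\le\Lambda_n\,b^{1/4}t^{3/4},\qquad \Lambda_n=b^{-1/4}\int_0^{2\epsilon}x^{-3/4}|P'(x)|\,dx .$$
Since $E|P'(x)|\le\int|k|$, we have $E\Lambda_n\le C$. This proves (C7). ∎

**Proof of Proposition 4.2.** (i) Take $J_n=J=1$ and the Pareto quantile function $g(t)=(1-t)^{-1/2}$. Then (B) holds, and so does (A), with $M=1$ and $b_1=b_2=\delta=1/4$. But $\sigma^2=\operatorname{Var}g(\xi_1)=\infty$.

(ii) Use (B1) with $\lambda=o(b)$. Then $P'(t)\le\|k\|b^{-1}\Gamma_n([t-b,t+b])\le C_1$. Hence, for some constant $c\in(0,1)$, eventually
$$\widetilde F_n(0)\ge K(-\tfrac12)\,\Gamma_n\big(b/(2C_1)\big)\ge cb .$$
Take $g(t)=[t(1-t)]^\rho$ and $J=0$. Let $J_n=1/b$ on $(0,\lfloor cnb\rfloor/n]$ and $J_n=0$ elsewhere. Then (A) and (B) hold with $M=b_1=b_2=1$ and $\delta=\rho$, and (C) holds for every exponent smaller than $\rho$.

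Eventually $\widetilde F_n^{-1}\le0$ wherever $J_n\neq0$, so $W_n=0$. Also $\sigma^2=0$, whereas $\sqrt n\,\mu_n\asymp\sqrt n\,b^\rho\asymp1$. Since $g$ vanishes at both endpoints, the example persists if the quantiles are instead truncated to $[0,1]$. ∎

**Proof of Theorem 4.3.** We use three published facts about centred variables $Z_i=f(\xi_i)$ and $Z_i'=f'(\xi_i)$, where $f,f'$ are any square integrable functions and $\sum\varphi(j)^{1/2}<\infty$.

(a) $|EZ_0Z_j'|\le2\,(\varphi(j)\,EZ_0^2\,EZ_0'^2)^{1/2}$.

(b) $n^{-1/2}\sum_{i\le n}Z_i\xrightarrow{d}N(0,\sum_{j\in\mathbb Z}EZ_0Z_j)$.

(c) For $\nu\ge2$, $E|\sum_{i\le n}Z_i|^\nu\le C_\nu\{(nEZ_0^2)^{\nu/2}+nE|Z_0|^\nu\}$, with $C_\nu$ independent of $f$.

Facts (a) and (b) are due to Ibragimov; see Billingsley [1968, Section 20]. Fact (c) is a case of Shao [1995, Theorem 1.1], since by (a) the maximal correlation at lag $j$ is $O(1/j)$.

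Independence was used in three places. In Lemma B.1, (c) and Markov's inequality bound each exceptional probability by $C_\nu(n\lambda)^{-\nu/2}$, which suffices for large $\nu$. In Lemma C.1, (a) gives $E\alpha_n(t)^2\le Cd(t)$. For $\sum Y_i$ we use (b), and the variance formula follows from (a) and Fubini's theorem. ∎

**Proof of Corollary 4.4.** Since $g$ is monotone, (C) holds. Put $\xi_i=F_X(X_i)$, so that $\hat F_n=\Gamma_n\circ F_X$ almost surely. As $F_X$ is Lipschitz, (B1) gives $\eta_n\le Cb$ in (C5). Thus $\|G_n-\hat F_n\|\le C_1b$ for either estimator $G_n$. For $u\in[\epsilon,1-\epsilon]$, with $\epsilon=Ab$ and $A$ large, it follows that
$$g\big((\Gamma_n+C_1b)^{-1}(u)\big)\le G_n^{-1}(u)\le g\big((\Gamma_n-C_1b)^{-1}(u)\big).$$
Integrate against $\phi\ge0$, and apply Lemma C.1 with $s=1>\rho$ to $\Gamma_n\pm C_1b$. After centring and multiplying by $\sqrt n$, both bounds equal $-n^{-1/2}\sum Y_i+o_p(1)$. The remaining levels contribute $o(n^{-1/2})$, by (A) and by (C6) with $\rho<\delta'<\delta$. ∎
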